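# Tight Regret for Smooth Online Optimization over Hadamard Manifolds with One Gradient per Round

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a Hadamard manifold, Riemannian online gradient descent has regret $\mathcal O(DL\sqrt{\zeta T})$, where $\zeta$ grows with the curvature and the diameter of the feasible set. We show that for losses with $\beta$-Lipschitz gradients, the same algorithm attains the Euclidean leading term on every Hadamard manifold with curvature bounded below. With $b=\beta D/L$, its regret is at most $\frac32DL\sqrt T+5DL(\zeta^2b)^{1/5}T^{2/5}$. For strongly geodesically convex losses, curvature adds only a term independent of $T$. We also prove a matching lower bound in the geodesically convex case, for all deterministic algorithms that observe one value and one gradient per round. Under the normalization $\beta\ge L\sqrt{|\kappa|}$, where $\kappa$ is the lower curvature bound, this determines the minimax regret up to a universal constant at every horizon. In particular, the exponent $2/5$ is optimal.

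**Keywords:** Online optimization, Hadamard manifolds, Riemannian gradient descent, Minimax regret, Warped products

## 1. Introduction

In *Riemannian online convex optimization* (R-OCO), a learner faces the sequence of problems

$$\min_{x_t\in\mathcal K\subset\mathcal M} f_t(x_t),\qquad t=1,\dots,T. \tag{1}$$

Here $\mathcal M$ is a Hadamard manifold with sectional curvature at least $\kappa\le 0$, and $\mathcal K$ is a geodesically convex (g-convex) set of diameter at most $D$. Each $f_t:\mathcal K\to\mathbb R$ is g-convex and $L$-Lipschitz. The learner commits to $x_t$ before seeing $f_t$ and is judged by the *regret*

$$\mathsf{Reg}(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u).$$

We study *gradient feedback*, in which the learner observes $f_t(x_t)$ and $\nabla f_t(x_t)$.

Wang et al. (2023) proved that Riemannian online gradient descent (R-OGD) has regret at most $\frac32DL\sqrt{\zeta T}$. For $\mu$-strongly g-convex losses their bound is $\frac{\zeta L^2}{2\mu}(1+\log T)$. In both bounds,

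$$\zeta=\zeta(\kappa,D),\qquad \zeta(\kappa,r)=\frac{\sqrt{|\kappa|}\,r}{\tanh(\sqrt{|\kappa|}\,r)},\qquad\zeta(0,r)=1.$$

Their lower bound $\Omega(DL\sqrt T)$ contains no curvature factor. For nonsmooth losses, the results of Criscitiello (2026) and Wu et al. (2026) imply that deterministic algorithms cannot avoid $\sqrt\zeta$. Many losses of interest, such as those of Fréchet mean estimation and operator scaling, are smooth. This paper determines the cost of curvature for smooth losses.

**Contribution** Let the losses be $\beta$-smooth on $\mathcal K$, with $\beta\ge L\sqrt{|\kappa|}$. Put

$$b=\frac{\beta D}{L},\qquad \Lambda_T=\min\Big\{\sqrt{\zeta T},\ \max\big\{\sqrt T,\ (\zeta^2b)^{1/5}T^{2/5}\big\}\Big\}. \tag{2}$$

- We prove a new one-step inequality for projected gradient steps. For step size $\alpha$, it replaces $\zeta$ by $\min\{\zeta,1+3\zeta\sqrt{\alpha\beta}\}$. It needs no symmetry of $\mathcal M$, no bound on the dimension, and no convexity outside $\mathcal K$.
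- We deduce that R-OGD has regret $\mathcal O(DL\Lambda_T)$. In both the g-convex and the strongly g-convex case, the leading term is that of the classical Euclidean bound, including its constant.
- We prove that the minimax regret of deterministic algorithms with gradient feedback is $\Theta(DL\min\{T,\Lambda_T\})$.

For large $\zeta$, the minimax regret divided by $DL$ therefore has four regimes. It is of order $T$ until $T\approx\zeta$, then $\sqrt{\zeta T}$ until $T\approx b^2/\zeta$, then $(\zeta^2b)^{1/5}T^{2/5}$ until $T\approx\zeta^4b^2$, and $\sqrt T$ afterwards.

**Related Work** The Euclidean bounds are due to Zinkevich (2003) and Hazan et al. (2006). The factor $\zeta$ comes from the triangle comparison of Zhang and Sra (2016). It is also present in the recent monograph of Wang and Shi (2026).

Two approaches are known to remove it. Roux et al. (2025) use implicit updates, which solve a proximal subproblem in each round and so need more than one gradient. Sahinoglu and Shahrampour (2025) keep the explicit update but assume horospherical convexity (Criscitiello and Kim, 2025), which is more restrictive than g-convexity. Our upper bound shows that an explicit step nearly satisfies the proximal inequality. It invokes the lower curvature bound only on a small triangle. Martínez-Rubio and Pokutta (2023) used small balls for a related purpose in offline acceleration.

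Oracle lower bounds caused by curvature begin with Hamilton and Moitra (2021). Our construction borrows four devices from later work. Hiding the minimizer with a local bump comes from Criscitiello and Boumal (2022). Moreau smoothing, functions that attain the first-order lower bound at a chosen point, and the disclosure of one direction at a time come from Criscitiello and Boumal (2023). The new ingredients are a manifold with two curvature scales and an anisotropic bump adapted to it. Table 1 compares the results.

| Source | Losses | Work per round | G-convex | Strongly g-convex |
|---|---|---|---|---|
| Wang et al. (2023) | Lipschitz | one gradient | $\mathcal O(\sqrt{\zeta T})$, $\Omega(\sqrt T)$ | $\mathcal O(\zeta\log T)$ |
| Roux et al. (2025) | smooth | proximal subproblem | $\mathcal O(\sqrt T)$ | – |
| Sahinoglu and Shahrampour (2025) | horospherically convex | one gradient | $\mathcal O(\sqrt T)$ | $\mathcal O(\log T)$ |
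| This work | smooth | one gradient | $\Theta(\min\{T,\Lambda_T\})$ | $\mathcal O(\log T+\zeta\log\frac{e\beta}{\mu})$ |

Table 1: Regret on Hadamard manifolds, in units of $DL$ (g-convex) and $L^2/\mu$ (strongly g-convex).

## 2. Preliminaries

This section fixes notation. See Lee (2018) and Bačák (2014) for background.

**Riemannian manifolds** A *Hadamard manifold* is complete and simply connected, with nonpositive sectional curvature. Its exponential maps are diffeomorphisms, and we write $\log_x=\exp_x^{-1}$, so that $d(x,y)=\|\log_xy\|$. A set is *g-convex* if it contains the geodesic segment between any two of its points. The nearest-point projection onto a closed g-convex set $\mathcal K$ is denoted by $\mathscr P_{\mathcal K}$.

**Function Classes** Let $f$ be differentiable near $\mathcal K$. It is *$\mu$-strongly g-convex* on $\mathcal K$ if

$$f(y)\ge f(x)+\langle\nabla f(x),\log_xy\rangle+\tfrac\mu2d^2(x,y)\qquad(x,y\in\mathcal K).$$

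The case $\mu=0$ is *g-convexity*. We call $f$ *$L$-Lipschitz* on $\mathcal K$ if $\|\nabla f\|\le L$ there. We call it *$\beta$-smooth* on $\mathcal K$ if its gradients at any $x,y\in\mathcal K$ differ by at most $\beta d(x,y)$ after parallel transport. Smoothness implies

$$f(y)\le f(x)+\langle\nabla f(x),\log_xy\rangle+\tfrac\beta2d^2(x,y)\qquad(x,y\in\mathcal K). \tag{3}$$

The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

## 3. R-OCO with Gradient Feedback

We first recall the algorithm and state the one-step inequality. We then give the upper bounds and the matching lower bound.

### 3.1 Riemannian Online Gradient Algorithm

**Assumption 1** *$\mathcal M$ is a Hadamard manifold with sectional curvature at least $\kappa\le0$.*

**Assumption 2** *$\mathcal K$ is nonempty, closed and g-convex, with diameter at most $D$.*

**Assumption 3** *Each $f_t$ is g-convex, $L$-Lipschitz and $\beta$-smooth on $\mathcal K$, where $\beta\ge L\sqrt{|\kappa|}$.*

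The last inequality can always be arranged by enlarging $\beta$. It is the natural scale in negative curvature: in the hyperbolic space of curvature $\kappa$, it is an equality for $L$ times a Busemann function.

> **Algorithm 1:** R-OGD (Wang et al., 2023)
>
> **Input:** $x_1\in\mathcal K$ and step sizes $\{\alpha_t\}$.
>
> **for** $t=1,\dots,T$: play $x_t$, observe $\nabla f_t(x_t)$, and set
> $$x_{t+1}=\mathscr P_{\mathcal K}\big(\exp_{x_t}(-\alpha_t\nabla f_t(x_t))\big).$$

### 3.2 A One-Step Inequality

The usual analysis applies triangle comparison with one vertex at the comparator $u$. We place that vertex at a nearby point on the geodesic from the new iterate to $u$. Convexity and smoothness then carry the inequality from this point to $u$.

**Lemma 4** *Suppose that Assumptions 1 and 2 hold. Let $f$ satisfy Assumption 3 and be $\mu$-strongly g-convex on $\mathcal K$, with $\mu\ge0$. For $x,u\in\mathcal K$ and $\alpha>0$, put $g=\nabla f(x)$ and $y=\mathscr P_{\mathcal K}(\exp_x(-\alpha g))$. Then*

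$$2\alpha\big(f(x)-f(u)\big)\le(1-\alpha\mu)d^2(x,u)-d^2(y,u)+\min\big\{\zeta,\,1+3\zeta\sqrt{\alpha\beta}\big\}\,\alpha^2\|g\|^2 .$$

### 3.3 Regret Upper Bounds

**Theorem 5 (Convex Case)** *Under Assumptions 1–3, R-OGD satisfies the following for all $T\ge1$.*

*(i) With $\alpha_t=D/(L\Lambda_t)$,*

$$\mathsf{Reg}(T)\le DL\min\Big\{6\Lambda_T,\ \tfrac32\sqrt T+5(\zeta^2b)^{1/5}T^{2/5}\Big\}.$$

*(ii) With $\alpha_t=D/(L\sqrt t)$, which requires no knowledge of $\kappa$ or $\beta$,*

$$\mathsf{Reg}(T)\le\tfrac32DL\sqrt T+6DL\,\zeta\sqrt b\;T^{1/4}.$$

**Theorem 6 (Strongly Convex Case)** *Suppose that Assumptions 1–3 hold and that each $f_t$ is $\mu$-strongly g-convex on $\mathcal K$, with $0<\mu\le\beta$. Then R-OGD with $\alpha_t=1/(\mu t)$ satisfies, for all $T\ge1$,*

$$\mathsf{Reg}(T)\le\frac{L^2}{2\mu}(1+\log T)+\frac{\zeta L^2}{2\mu}\Big(6+\log\frac\beta\mu\Big).$$

Appendix B proves Lemma 4 and both theorems. Theorem 6 uses the same step sizes as Wang et al. (2023), so its improvement comes entirely from the analysis.

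### 3.4 Regret Lower Bound

The next theorem shows that the $T^{2/5}$ term is intrinsic to the problem.

**Theorem 7** *Let $\kappa\le0$, $D,L>0$, $\beta\ge L\sqrt{|\kappa|}$ and $T\ge1$. There are $\mathcal M$ and $\mathcal K$ satisfying Assumptions 1 and 2 with the following property. For every deterministic algorithm with gradient feedback, some loss sequence satisfying Assumption 3 gives*

$$\mathsf{Reg}(T)\ge c\,DL\min\{T,\Lambda_T\}.$$

*The algorithm may depend on $\mathcal M$, $\mathcal K$ and all the parameters.*

Every algorithm has regret at most $DLT$. Theorems 5(i) and 7 therefore give the following.

**Corollary 8** *Over all instances satisfying Assumptions 1–3, the minimax regret of deterministic algorithms with gradient feedback is $\Theta(DL\min\{T,\Lambda_T\})$. R-OGD attains it.*

Theorem 7 is proved in Appendix C. To outline the proof, take $\kappa=-1$ and $L=1$.

The hard manifold has curvature at most $-s^2$ everywhere, with curvature as low as $-1$ in cores of radius $s$. The feasible set has $T$ coordinates of width $2h$, and the comparator hides one sign in each. Each such coordinate adds only $\mathcal O(sh^2)$ to the diameter.

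The adversary tracks a point determined by the signs disclosed so far. If the learner plays away from that point, the curvature $-s^2$ causes regret of order $shD$ and no sign is disclosed. If the learner plays near it, the curvature $-1$ lets the adversary conceal a slope of order $sh$ toward the comparator, at the cost of one sign. Smoothness permits this when $s^2\le\beta h$. Taking $s^2=\beta h$ and $Tsh^2\approx D$ gives the exponent $2/5$.

## 4. Conclusion

For smooth losses, curvature does not affect the leading term of the regret bound of R-OGD. Its worst-case effect at each finite horizon is given by (2).

The hard instance has dimension $T+2$, and its losses are g-convex on $\mathcal K$, as in problem (1). Better bounds may hold on particular manifolds, for losses that are g-convex on all of $\mathcal M$, or for randomized learners facing an oblivious adversary. We have not determined the sharp rate when $\beta<L\sqrt{|\kappa|}$.

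## Appendix A. Basic Definitions and Technical Lemmas

This appendix collects the known results that we use.

**Lemma 9 (Bačák, 2014; Zhang and Sra, 2016, Lemma 5)** *Under Assumptions 1 and 2, the following hold.*

*(i) For all $x,y,z$,*
$$d^2(x,y)\le d^2(y,z)-d^2(x,z)+2\langle\log_xy,\log_xz\rangle\le\zeta(\kappa,d(x,z))\,d^2(x,y).$$

*(ii) If $z=\exp_y(\tau\log_yu)$ with $\tau\in[0,1]$, then*
$$d^2(x,z)\le(1-\tau)d^2(x,y)+\tau d^2(x,u)-\tau(1-\tau)d^2(y,u).$$

*(iii) If $y=\mathscr P_{\mathcal K}(\tilde x)$ and $z\in\mathcal K$, then $d^2(\tilde x,z)\ge d^2(\tilde x,y)+d^2(y,z)$.*

We also use $\max\{1,t\}\le t\coth t\le1+\min\{t,t^2/3\}$ for $t>0$.

**Lemma 10 (Hessian comparison; Lee, 2018, Theorem 11.7)** *Let a Hadamard manifold have curvature in $[-1,-s^2]$, and let $\rho=d(\cdot,p)$. Away from $p$, the Hessian $\nabla^2\rho$ vanishes on $\nabla\rho$. Its other eigenvalues lie in $[s\coth(s\rho),\coth\rho]$.*

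The distance $d_F$ to a complete totally geodesic submanifold $F$ is g-convex, and it is smooth off $F$. At each point off $F$, the distance to the nearest point of $F$ touches $d_F$ from above. Hence, in the setting of Lemma 10,

$$0\preceq\nabla^2d_F\preceq\coth(d_F)\,I. \tag{4}$$

**Lemma 11 (Bishop and O'Neill, 1969)** *Let $\mathcal N$ be a Hadamard manifold and let $\phi>0$ be smooth and g-convex on $\mathcal N$. Give $\mathcal N\times\mathbb R$ the metric $g_{\mathcal N}+\phi^2dy^2$, and put $e=\partial_y/\phi$. This is a Hadamard manifold, and each slice $\mathcal N\times\{y\}$ is totally geodesic. If $X,Y$ are orthonormal in $\mathcal N$, the plane spanned by $X$ and $\cos\vartheta\,Y+\sin\vartheta\,e$ has curvature*

$$\cos^2\vartheta\;\sec_{\mathcal N}(X,Y)-\sin^2\vartheta\;\nabla^2\phi(X,X)/\phi.$$

*For a smooth function $G$ and $X$ tangent to $\mathcal N$,*

$$\nabla^2G(X,X)=\nabla_{\mathcal N}^2G(X,X),\quad \nabla^2G(X,e)=X(\partial_yG/\phi),\quad \nabla^2G(e,e)=\frac{\partial_y^2G}{\phi^2}+\langle\nabla\log\phi,\nabla G\rangle .$$

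**Lemma 12 (Criscitiello and Boumal, 2023, Lemma 10)** *Let $\varphi$ be g-convex and $1$-Lipschitz, not necessarily differentiable, on a Hadamard manifold with curvature at least $-1$. Then $\min_v\{\varphi(v)+\frac\beta2d^2(\cdot,v)\}$ is g-convex, $1$-Lipschitz and $\coth(1/\beta)$-smooth.*

## Appendix B. Proofs of Lemma 4 and Theorems 5 and 6

### B.1 Proof of Lemma 4

Put $\tilde x=\exp_x(-\alpha g)$ and $h=\alpha\|g\|$. Lemma 9(iii) gives $d(x,y)\le h$. Strong g-convexity and Lemma 9(i),(iii) give the standard estimate

$$2\alpha(f(x)-f(u))\le(1-\alpha\mu)d^2(x,u)-d^2(y,u)+\zeta(\kappa,d(x,u))\,h^2. \tag{5}$$

This proves the lemma with the factor $\zeta$, which suffices if $\kappa=0$ or $\alpha\beta>1$.

Otherwise, set $s=\sqrt{\alpha\beta/|\kappa|}$. Then

$$h\le\alpha L\le\frac{\alpha\beta}{\sqrt{|\kappa|}}\le s,\qquad |\kappa|Ds\le\zeta\sqrt{\alpha\beta}.$$

It is therefore enough to obtain the factor $1+\frac73|\kappa|Ds$.

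Let $R=d(y,u)$. If $R\le s$, then $d(x,u)\le\min\{2s,D\}$. Hence $\zeta(\kappa,d(x,u))\le1+\frac23|\kappa|Ds$, and (5) suffices.

Now assume $R>s$, and define

$$\tau=s/R,\qquad z=\exp_y(\tau\log_yu),\qquad A(v)=d^2(x,v)-d^2(y,v)-d^2(x,y).$$

Since $d(x,z)\le2s$, Lemma 9(i) gives

$$\begin{aligned}2\alpha\langle g,\log_xy\rangle&\le d^2(\tilde x,y)-h^2-d^2(x,y),\\ -2\alpha\langle g,\log_xz\rangle&\le\big(1+\tfrac43|\kappa|s^2\big)h^2+d^2(x,z)-d^2(\tilde x,z).\end{aligned}$$

By Lemma 9(iii), the sum of the right-hand sides is at most $A(z)+\frac43|\kappa|s^2h^2$. Bound $f(y)$ from above by (3), and $f(z)$ from below by strong g-convexity at $x$. Using $\alpha\beta=|\kappa|s^2$, we obtain

$$2\alpha(f(y)-f(z))\le A(z)+\tfrac73|\kappa|s^2h^2-\alpha\mu\,d^2(x,z). \tag{6}$$

We now pass from $z$ to $u$. Lemma 9(ii) gives $A(z)\le\tau A(u)$. Strong g-convexity along the segment from $y$ to $u$ gives

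$$f(y)-f(z)\ge\tau(f(y)-f(u))+\tfrac\mu2\tau(1-\tau)R^2.$$

The triangle and Cauchy–Schwarz inequalities give

$$d^2(x,u)\le\big(d(x,z)+(1-\tau)R\big)^2\le d^2(x,z)/\tau+(1-\tau)R^2.$$

Dividing (6) by $\tau$ and using these three facts yields

$$2\alpha(f(y)-f(u))\le A(u)+\tfrac73|\kappa|Dsh^2-\alpha\mu\,d^2(x,u).$$

Finally, g-convexity gives $2\alpha(f(x)-f(y))\le2h\,d(x,y)\le h^2+d^2(x,y)$. Adding the last two inequalities proves the lemma. ∎

### B.2 Proof of Theorem 5

For nonincreasing step sizes, divide Lemma 4 with $\mu=0$ by $2\alpha_t$ and sum over $t$. This gives

$$\mathsf{Reg}(T)\le\frac{D^2}{2\alpha_T}+\frac{L^2}2\sum_{t=1}^T\alpha_t\min\big\{\zeta,1+3\zeta\sqrt{\alpha_t\beta}\big\}.$$

We use $\sum_{t\le T}t^{-p}\le T^{1-p}/(1-p)$ for $0<p<1$. Part (ii) follows by taking $p=1/2$ and $p=3/4$.

For part (i), put $\Gamma=\zeta^2b$. The bound becomes

$$\frac{\mathsf{Reg}(T)}{DL}\le\frac{\Lambda_T}2+\frac12\sum_{t=1}^Ta_t,\qquad a_t=\min\Big\{\frac\zeta{\Lambda_t},\ \frac1{\Lambda_t}+\frac{3\sqrt\Gamma}{\Lambda_t^{3/2}}\Big\}.$$

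If $\Lambda_t=\sqrt{\zeta t}$, then $a_t\le\Lambda_t/t$. Otherwise $\Lambda_t\ge\sqrt t$ and $\Lambda_t\ge\Gamma^{1/5}t^{2/5}$. In either case,

$$a_t\le4\Lambda_t/t\qquad\text{and}\qquad a_t\le t^{-1/2}+3\Gamma^{1/5}t^{-3/5}.$$

Since $\Lambda_t/t^{2/5}$ is nondecreasing, the first estimate gives $\sum_t a_t\le10\Lambda_T$. The second gives $\sum_t a_t\le2\sqrt T+\frac{15}2\Gamma^{1/5}T^{2/5}$. Together with $\Lambda_T\le\sqrt T+\Gamma^{1/5}T^{2/5}$, these prove both bounds in (i). ∎

### B.3 Proof of Theorem 6

After division by $2\alpha_t$, the distance terms in Lemma 4 equal $\frac\mu2[(t-1)d^2(x_t,u)-t\,d^2(x_{t+1},u)]$. Their sum is nonpositive. With $m=9\beta/\mu\ge1$, we obtain

$$\mathsf{Reg}(T)\le\frac{L^2}{2\mu}\sum_{t=1}^T\frac1t\Big(1+\zeta\min\big\{1,\sqrt{m/t}\big\}\Big).$$

Comparison with an integral gives

$$\sum_{t\ge1}t^{-1}\min\{1,\sqrt{m/t}\}\le3+\log m\le6+\log(\beta/\mu).\qquad∎$$

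## Appendix C. Proof of Theorem 7

We prove the following proposition in C.1–C.4 and deduce Theorem 7 in C.5.

**Proposition 13** *Let $\beta\ge1$, $h>0$ and $s=\sqrt{\beta h}$. Suppose that*

$$s\le\tfrac1{100},\qquad sD\ge4,\qquad Tsh^2\le\tfrac{D}{112}. \tag{7}$$

*There is a Hadamard manifold with curvature at least $-1$, and a compact g-convex set $\mathcal K$ of diameter at most $D$, with the following property. Every deterministic algorithm with gradient feedback has regret at least $c\,TshD$ on some sequence of losses that are g-convex, $C$-Lipschitz and $C\beta$-smooth on $\mathcal K$.*

Throughout, put $R=D/4$. Note that $R\ge1/s\ge100$ and $h\le\sqrt{h/\beta}\le s$.

### C.1 The Manifold and the Feasible Set

Choose a smooth function $q:[0,\infty)\to[s^2,1]$ that equals $1$ on $[0,s]$ and $s^2$ on $[2s,\infty)$. Let $\phi$ solve

$$\phi''=q\phi,\qquad\phi(0)=1,\qquad\phi'(0)=0.$$

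Thus $\phi=\cosh$ on $[0,s]$. The function $w=\phi'/\phi$ solves $w'=q-w^2$ with $w(0)=0$. ODE comparison gives

$$s\tanh(s\rho)\le w(\rho)\le\min\{\tanh\rho,2s\},\qquad 1\le\phi(\rho)\le\min\{\cosh\rho,e^{2s\rho}\}. \tag{8}$$

For the bound $w\le2s$, note that $w\le\rho$ on $[0,2s]$, and that beyond $2s$ we have $w'<0$ whenever $w>s$.

Let $\mathcal M_0$ be the hyperbolic plane of curvature $-1$. Let $\mathcal K_0$ be its closed ball of radius $R$ about a point $o_0$. Writing $\rho_k=d_{\mathcal M_k}(\cdot,o_k)$, define recursively

$$\mathcal M_k=\big(\mathcal M_{k-1}\times\mathbb R,\ g_{k-1}+\phi_k^2\,dy_k^2\big),\qquad\phi_k=\phi(\rho_{k-1}),$$

$$o_k=(o_{k-1},0),\qquad\mathcal K_k=\mathcal K_{k-1}\times[-h,h].$$

We take $\mathcal M=\mathcal M_T$ and $\mathcal K=\mathcal K_T$.

The coordinate projections $\mathcal M\to\mathcal M_k$ are $1$-Lipschitz, and we use them to regard functions on $\mathcal M_k$ as functions on $\mathcal M$. Put $e_j=\partial_{y_j}/\phi_j$. For each $k$, a tangent vector has the orthogonal decomposition

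$$v=v^{(k)}+\sum_{j>k}v_je_j,\qquad v^{(k)}\text{ tangent to }\mathcal M_k.$$

**Lemma 14** *For every $k\ge1$, the following hold.*

*(i) $\mathcal M_k$ is a Hadamard manifold with curvature in $[-1,-s^2]$. On $\mathcal M_{k-1}$,*
$$s^2\phi_kI\preceq\nabla^2\phi_k\preceq\phi_kI,\qquad\|\nabla\log\phi_k\|\le2s,$$
*and $\nabla^2\phi_k\succeq I$ wherever $\rho_{k-1}\le s$.*

*(ii) If $\omega:\mathbb R\to[0,\infty)$ is even and convex and $1\le j\le k$, then $\phi_j\,\omega(y_j)$ is g-convex on $\mathcal M_k$.*

*(iii) $\mathcal K_k$ is compact and g-convex, and $\rho_k\le R+28ksh^2$ on $\mathcal K_k$.*

**Proof** (i) Argue by induction on $k$. The function $\phi_k$ is smooth, because it equals $\cosh\rho_{k-1}$ near $o_{k-1}$.

The radial eigenvalue of $\nabla^2\phi_k/\phi_k$ is $q\in[s^2,1]$. By Lemma 10 and (8), the other eigenvalues lie in

$$[\,ws\coth(s\rho_{k-1}),\ w\coth\rho_{k-1}\,]\subset[s^2,1].$$

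Where $\rho=\rho_{k-1}\le s$, the eigenvalues of $\nabla^2\phi_k$ are at least $\min\{\cosh\rho,\sinh\rho/\rho\}\ge1$. Lemma 11 now gives the claims about $\mathcal M_k$.

Repeated use of Lemma 11 also shows that a $C^2$ function $G$ on $\mathcal M_j$ has, on any later $\mathcal M_k$, the Hessian

$$\nabla^2G(v,v)=\nabla^2_{\mathcal M_j}G(v^{(j)},v^{(j)})+\sum_{i>j}\langle\nabla\log\phi_i,\nabla G\rangle v_i^2. \tag{9}$$

(ii) Suppose that a $C^2$ g-convex function $G$ on $\mathcal M_{i-1}$ is minimized at $o_{i-1}$. It is nondecreasing along rays from that point, so $\langle\nabla\phi_i,\nabla G\rangle\ge0$. By (9), $G$ is g-convex on $\mathcal M_i$, where it is minimized at $o_i$.

For smooth $\omega$, Lemma 11 shows that $\phi_j\omega(y_j)$ has a block-diagonal Hessian on $\mathcal M_j$. Its blocks are $\omega\nabla^2\phi_j$ and $(\omega''+\omega\|\nabla\phi_j\|^2)/\phi_j$, both nonnegative. The function is minimized at $o_j$, so the preceding observation applies repeatedly. General $\omega$ follows by mollification.

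(iii) The same observation shows that $(\rho_0-R)_+^3$ is g-convex on $\mathcal M_k$. Thus $\mathcal K_k$ is the zero set of the nonnegative g-convex function

$$(\rho_0-R)_+^3+\sum_{j\le k}\phi_j(|y_j|-h)_+.$$

For the radius, suppose that $\rho_{k-1}\le R'$ on $\mathcal K_{k-1}$, with $R'\ge1/s$. Join $o_k$ to $(p,y)\in\mathcal K_k$ by the path

$$t\mapsto\Big(\exp_{o_{k-1}}\big(\tfrac t{R'}\log_{o_{k-1}}p\big),\ y\min\{st,1\}\Big),\qquad0\le t\le R'.$$

By (8), its speed is at most $\sqrt{1+e^4s^2h^2}$ for $t\le1/s$, and at most $1$ afterwards. Its length is therefore at most $R'+28sh^2$. ∎

By (7) and Lemma 14(iii), $\mathcal K$ has diameter at most $D$.

**The comparator** Let $u_0$ be uniform on $\partial\mathcal K_0$, and let $\sigma_1,\dots,\sigma_T$ be uniform signs, all independent. Put

$$u=(u_0,\sigma_1h,\dots,\sigma_Th)\in\mathcal K,$$

$$F_k=\{y_j=\sigma_jh\text{ for all }j>k\},\qquad p_k=(o_k,\sigma_{k+1}h,\dots,\sigma_Th).$$

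The submanifold $F_k$ is a totally geodesic copy of $\mathcal M_k$ containing $p_k$ and $u$. Projection onto $\mathcal M_0$ shows that $d(p_k,u)\ge R$. Write $\mathbb E_k$ for expectation conditional on $\sigma_{k+1},\dots,\sigma_T$.

**Lemma 15** *Let $\xi=\log_{p_k}u/d(p_k,u)$. Then $\mathbb E_k\log_{p_k}u=0$, and $\mathbb E_k\langle\xi,v\rangle^2\le\frac12$ for every unit vector $v$ at $p_k$.*

**Proof** We work in $F_k\cong\mathcal M_k$. The rotations of $\mathcal M_0$ about $o_0$ and the reflections $y_j\mapsto-y_j$ preserve every $\rho_i$, by induction on $i$. They are therefore isometries fixing $o_k$, and they preserve the conditional law of $u$.

It follows that the mean is zero and that $\mathbb E_k[\xi\otimes\xi]$ is diagonal. Its two entries in the $\mathcal M_0$ directions are equal, so each is at most $1/2$.

For the remaining entries, consider the convex function $\phi_j|y_j|$ along the unit-speed geodesic from $o_k$ to $u$. It starts at $0$ with right derivative $|\xi_j|$. At time $1$ the geodesic is still in $\mathcal K_k$, so the value there is at most $h\phi(1)\le2h$. Hence $|\xi_j|\le2h$, and $\xi_j^2\le1/2$. ∎

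We distinguish two kinds of plays using the radius

$$r=\tfrac14\sqrt{h/\beta}\le s/4.$$

### C.2 Plays Far from $p_k$

**Lemma 16** *Fix $\sigma_{k+1},\dots,\sigma_T$ and $x\in\mathcal K$ with $d(x,p_k)\ge2r$. There are g-convex, $1$-Lipschitz, $2\beta$-smooth functions $f^u$ such that $(f^u(x),\nabla f^u(x))$ does not depend on $u_0,\sigma_1,\dots,\sigma_k$, and*

$$\mathbb E_k[f^u(x)-f^u(u)]\ge shR/128.$$

**Proof** Let $\gamma$ be the unit-speed geodesic with $\gamma(0)=p_k$ and $\gamma(\ell)=x$. Put $x'=\gamma(\ell-r)$ and $g'=\beta r\,\dot\gamma(\ell-r)$.

Let $\eta$ be a complete unit-speed geodesic with $\eta(0)=x'$ and $\eta(d(x',u))=u$. Decompose $g'=\lambda\dot\eta(0)+g^\perp$ orthogonally. Let $z=u$ if $\lambda\le0$, and let $z=\eta(-1)$ otherwise. Following Criscitiello and Boumal (2023), define

$$\varphi=|\lambda|\big(d(\cdot,z)-d(x',z)\big)+\|g^\perp\|\,d(\cdot,\eta).$$

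This function is g-convex, with Lipschitz constant at most $2\beta r=s/2$. It has $g'$ as a subgradient at $x'$, and it satisfies $\varphi(x')=0$ and $\varphi(u)=\langle g',\log_{x'}u\rangle$.

Let $f^u$ be the envelope of $\varphi$ from Lemma 12. It has the stated regularity, since $\coth(1/\beta)\le2\beta$.

Because $\beta\log_{x'}x=g'$, the minimum defining $f^u(x)$ is attained at $x'$. Thus $f^u\le\frac\beta2d^2(\cdot,x')$, with equality at $x$. This gives

$$f^u(x)=\beta r^2/2,\qquad\nabla f^u(x)=\beta r\,\dot\gamma(\ell),$$

and neither depends on the undisclosed variables.

Put $\delta(t)=d(\gamma(t),u)$ and $\psi=\delta^2/2$. We have $f^u(u)\le\varphi(u)$, the function $\psi$ is convex, and $\ell-r\ge r$. Hence

$$f^u(x)-f^u(u)\ge\beta r\,\psi'(\ell-r)\ge\beta r\,\psi'(r).$$

On $[0,r]$ we have $\delta\ge R/2$, and Lemma 10 gives $s(1-\delta'^2)\le\delta''\le2$. By Lemma 15, $\mathbb E_k\psi'(0)=0$ and

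$$\mathbb E_k\,\delta'(t)^2\le\tfrac12+4r\le\tfrac34\qquad(0\le t\le r).$$

Since $\psi''\ge\delta\delta''$, we get $\mathbb E_k\psi''\ge sR/8$ on $[0,r]$. The expected gap is therefore at least $\beta r^2sR/8=shR/128$. ∎

### C.3 Plays Near $p_k$

Fix $k\ge1$ and $\sigma_k,\dots,\sigma_T$. We first build a loss from these signs alone, and then add a hidden slope toward $u$. Write $F=F_{k-1}$ and

$$Z_j=\phi_j\,(h-\sigma_jy_j)\quad(j\ge k),\qquad S=\Big(\sum_{j\ge k}Z_j^2\Big)^{1/2},\qquad v_\perp=\sum_{j\ge k}v_je_j.$$

Then $Z_j\ge0$ on $\mathcal K$ and $F=\{S=0\}$. Moreover,

$$\nabla Z_j=-\sigma_je_j+Z_j\nabla\log\phi_j. \tag{10}$$

It follows that $1-2sS\le\|\nabla S\|\le1+2sS$ off $F$. Integrate the upper bound along a shortest geodesic from $F$, and the lower bound along the descending gradient flow of $S$. This gives

$$S\le2d_F\ \text{ if }d_F\le1,\qquad d_F\le2S\ \text{ if }S\le1. \tag{11}$$

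**Lemma 17** *There is a smooth function $B$, determined by $\sigma_k,\dots,\sigma_T$, such that $\|\nabla B\|\le32$ and $0\preceq\nabla^2B\preceq C\beta I$ on $\mathcal K$. On $\{d_F\le1/(8\beta)\}$ it equals $W=Z_k+\frac\beta2S^2$. Define*

$$U=\mathcal K\cap\{Z_k\ge h/2,\ \ S^2\le32h/\beta,\ \ d(\cdot,p_k)\le s\},\qquad Q(v)=\frac{\|v\|^2}{s^2}+\frac{\|v_\perp\|^2}{h^2}.$$

*Then, on $U$,*

$$\nabla^2B(v,v)\ge\frac{hs^2}{20}\,Q(v). \tag{12}$$

**Proof** By Lemma 11, the Hessian of $Z_j$ on $\mathcal M_j$ is $Z_jP_j$, where

$$P_j(v)=\frac{\nabla^2\phi_j(v^{(j-1)},v^{(j-1)})}{\phi_j}+\|\nabla\log\phi_j\|^2v_j^2.$$

Lemma 14(i) gives $s^2\|v^{(j-1)}\|^2\le P_j(v)\le\|v\|^2$.

Put $W_j=Z_k+\frac\beta2\sum_{i=k}^jZ_i^2$. By (9),

$$\nabla^2W(v,v)=Z_kP_k(v)+\beta\sum_{j\ge k}\big[dZ_j(v)^2+Z_j^2P_j(v)\big]+\sum_{j>k}\langle\nabla\log\phi_j,\nabla W_{j-1}\rangle v_j^2.$$

By (10), $|v_j|\le|dZ_j(v)|+2s|Z_j|\,\|v^{(j-1)}\|$. The Cauchy–Schwarz inequality and (10) then give

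$$\tfrac15v_j^2\le dZ_j(v)^2+Z_j^2P_j(v)\le2v_j^2+2Z_j^2\|v\|^2. \tag{13}$$

On $\{S\le1/\beta\}$, we have

$$\|\nabla W_j\|\le1+2sS+\beta(S+2sS^2)\le3.$$

The last sum in $\nabla^2W$ therefore has absolute value at most $6s\|v_\perp\|^2\le\frac\beta{10}\|v_\perp\|^2$. Hence, on $\mathcal K\cap\{S\le1/\beta\}$,

$$Z_kP_k(v)+\tfrac\beta{10}\|v_\perp\|^2\le\nabla^2W(v,v)\le6\beta\|v\|^2. \tag{14}$$

We extend $W$ by a smoothed maximum. Fix a smooth convex function $m$ with $m(t)=0$ for $t\le-1$ and $m(t)=t$ for $t\ge1$. Put $V=32d_F-8/\beta$ and

$$B=\begin{cases}W+\beta^{-1}m\big(\beta(V-W)\big),&d_F<1/(2\beta),\\ V,&\text{otherwise.}\end{cases}$$

In the first region, (11) gives $S\le1/\beta$, so $|\beta W|\le3/2$. Thus $B=W$ for $d_F\le1/(8\beta)$ and $B=V$ for $d_F\ge3/(8\beta)$. In particular, $B$ is smooth.

In the transition region, $\nabla B$ is a convex combination of $\nabla W$ and $\nabla V$, and

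$$\nabla^2B=(1-m')\nabla^2W+m'\nabla^2V+\beta m''\,d(V-W)\otimes d(V-W).$$

The bounds on $\mathcal K$ now follow from (4) and (14).

It remains to prove (12). On $U$ we have $S\le6s/\beta$. By (11), $d_F\le12s/\beta<1/(8\beta)$, so $B=W$ near $U$.

Also $\rho_{k-1}\le d(\cdot,p_k)\le s$ on $U$. Hence $\phi_k\le2$ and $Z_k\le4h$, and Lemma 14(i) gives $P_k(v)\ge\frac12\|v^{(k-1)}\|^2$. By (14),

$$\nabla^2B(v,v)\ge\tfrac h4\|v^{(k-1)}\|^2+\tfrac\beta{10}\|v_\perp\|^2\ge\tfrac1{20}\big(h\|v\|^2+\beta\|v_\perp\|^2\big).$$

The right-hand side equals $hs^2Q(v)/20$, because $s^2=\beta h$. ∎

**Lemma 18** *Let $x\in\mathcal K$ satisfy $d(x,p_k)<2r$ and $\sigma_ky_k(x)\le0$. There are functions $f^u$ that are g-convex, $C$-Lipschitz and $C\beta$-smooth on $\mathcal K$, such that $(f^u(x),\nabla f^u(x))$ does not depend on $u_0,\sigma_1,\dots,\sigma_{k-1}$, and*

$$f^u(x)-f^u(u)\ge c\,shR.$$

**Proof** Put $\delta_u=\sqrt{1+d^2(\cdot,u)}$. This function is smooth and $1$-Lipschitz, and Lemma 10 gives $0\preceq\nabla^2\delta_u\preceq2I$.

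Fix a smooth function $\theta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$\chi=\theta\Big(3-\frac{2Z_k}h\Big)\,\theta\Big(\frac{\beta S^2}{16h}\Big)\,\theta\Big(\frac{2d^2(\cdot,p_k)}{s^2}\Big),\qquad J=\chi\,\big(\delta_u-\delta_u(x)\big).$$

Both functions vanish in a neighborhood of each point of $\mathcal K\setminus U$.

We check that $\chi(x)=1$. The sign condition gives $Z_k(x)\ge h$, and $d(x,p_k)\le s/2$ by assumption. Since $d(p_k,F)\le h$, we have $d_F(x)\le2r+h\le2\sqrt{h/\beta}$. By (11), $S(x)^2\le16h/\beta$. So all three factors equal $1$.

Call a smooth function $G$ *controlled* if, on $U$,

$$|G|\le C,\qquad dG(v)^2\le CQ(v),\qquad|\nabla^2G(v,v)|\le CQ(v).$$

Products of a bounded number of controlled functions are controlled, as are their compositions with fixed smooth functions.

From (9), (10) and (13), the following hold on $U$:

$$\begin{aligned}|dZ_k(v)|&\le\|v_\perp\|+Z_k\|v\|,&|\nabla^2Z_k(v,v)|&\le\|v_\perp\|^2+Z_k\|v\|^2,\\ |d(S^2)(v)|&\le2S\|v_\perp\|+2S^2\|v\|,&|\nabla^2(S^2)(v,v)|&\le6\|v_\perp\|^2+4S^2\|v\|^2.\end{aligned}$$

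On $U$ we also have $Z_k\le4h$, $\beta S^2\le32h$ and $\beta S\le1$. Since $1\le\beta\le1/h$, the functions $Z_k/h$ and $\beta S^2/h$ are controlled. By Lemma 10, so are $d^2(\cdot,p_k)/s^2$ and $(\delta_u-\delta_u(x))/s$.

Hence $J/s$ is controlled. There is therefore a universal constant $C_1\ge1$ such that, on $U$,

$$|\nabla^2J(v,v)|\le C_1s\,Q(v),\qquad\|\nabla J\|\le C_1s/h.$$

Set $\varepsilon=sh/(20C_1)$ and

$$f^u=B-\varepsilon J+\varepsilon\big(\delta_u-\delta_u(x)\big)=B+\varepsilon(1-\chi)\big(\delta_u-\delta_u(x)\big).$$

By (12), $\varepsilon|\nabla^2J(v,v)|\le\nabla^2B(v,v)$ throughout $\mathcal K$. Therefore, on $\mathcal K$,

$$0\preceq\nabla^2f^u\preceq2\nabla^2B+2\varepsilon I\preceq C\beta I,\qquad\|\nabla f^u\|\le34.$$

Both $1-\chi$ and $\delta_u-\delta_u(x)$ vanish at $x$. So $f^u$ and $B$ have the same value and gradient at $x$, and these do not depend on the undisclosed variables.

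Finally, $f^u(x)=W(x)\ge0$. Since $u\in F$, we have $B(u)=\chi(u)=0$. Thus

$$f^u(u)=\varepsilon(1-\delta_u(x))\le-\varepsilon(R-2r-1)\le-\varepsilon R/2.\qquad∎$$

### C.4 Proof of Proposition 13

The adversary draws $u$ and keeps an index $k$, initially equal to $T$. Given the play $x_t$, it acts as follows.

1. If $d(x_t,p_k)\ge2r$, it uses the loss of Lemma 16 and leaves $k$ unchanged.
2. Otherwise, it discloses $\sigma_k$. It uses the loss of Lemma 18 if $\sigma_ky_k(x_t)\le0$, and the zero loss if not. It then decreases $k$ by one.

At the start of each of the $T$ rounds, $k\ge1$.

All feedback is a function of the plays and the disclosed signs. Conditional on the history, $u_0,\sigma_1,\dots,\sigma_k$ therefore keep their original independent distributions. In the second case, the sign condition holds with conditional probability at least $1/2$.

Lemmas 16 and 18 thus give $\mathbb E[f_t(x_t)-f_t(u)]\ge c\,shD$ in every round. Some realization of $u$ satisfies

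$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\ge c\,TshD.$$

Since the algorithm is deterministic, this realization defines a fixed loss sequence with the claimed regret. ∎

### C.5 Proof of Theorem 7

First take $\mathcal M=\mathbb R$, $\mathcal K=[-D/2,D/2]$, and independent uniformly random losses $\pm Lx$. Khinchine's inequality gives the classical bound $\mathbb E\,\mathsf{Reg}(T)\ge DL\sqrt{T/8}$. If $D\sqrt{|\kappa|}\le1$, then $\Lambda_T\le\sqrt{2T}$, and this proves the theorem.

Otherwise, rescale distances and losses so that $\kappa=-1$ and $L=1$. This leaves $\zeta$, $b$ and $\mathsf{Reg}(T)/(DL)$ unchanged. Now $D\ge1$, $\beta\ge1$, $b=\beta D$ and $\zeta\le2D$. Put

$$M=\min\big\{T,\ \sqrt{DT},\ (D^3\beta)^{1/5}T^{2/5}\big\}.$$

Then $\min\{T,\Lambda_T\}\le2\max\{\sqrt T,M\}$. If $M\le20\sqrt T$, the interval again suffices.

Assume that $M>20\sqrt T$. We apply Proposition 13 with a smoothness parameter $\beta'\in[1,\beta]$, chosen as follows.

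*Case $T\ge D$.* Take

$$\beta'=\frac{M^5}{T^2D^3},\qquad h=\frac{10^{-4}D}{M},\qquad s=\sqrt{\beta'h}=\frac{M^2}{100\,TD}.$$

Each of the three terms defining $M$ has fifth power at least $T^2D^3$, so $\beta'\ge1$. The third term gives $\beta'\le\beta$, and the second gives $s\le1/100$. Also $sD=M^2/(100T)\ge4$ and $Tsh^2=10^{-10}D$. Hence (7) holds, and $Tsh=10^{-6}M$.

*Case $T<D$.* Take $\beta'=1$, $h=10^{-4}$ and $s=10^{-2}$. From $T\ge M>20\sqrt T$ we get $D>T>400$. Hence (7) holds, and $Tsh=10^{-6}T\ge10^{-6}M$.

In both cases, Proposition 13 gives regret at least $cDM$ with $C$-Lipschitz, $C\beta$-smooth losses. Apply it to the algorithm that divides its feedback by $C$ and passes the result to the given algorithm. The losses divided by $C$ satisfy Assumption 3, and the given algorithm has regret at least $cDM/C$ on them. ∎
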